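# A Coin Problem for Reciprocal Processes: The Feasible Periods of the Circulant Covariance Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary reciprocal model on the discrete circle $\mathbb Z_N$ is fitted to covariance data by extending a block-Toeplitz matrix to a positive definite block-circulant one. For positive definite data this is known to be possible for all large $N$, with a threshold that depends on the data. In this paper we study the set of *all* periods for which it is possible. This set is closed under addition, so that two coprime feasible periods $a,b$ guarantee every period from $(a-1)(b-1)$ on. We show that they guarantee much more: every $N\ge C\sqrt{ab(a+b)}$ is feasible, where $C$ does not depend on the block size, the bandwidth or the conditioning of the data. This order is sharp, already for bivariate data with one lag. For $k$ feasible periods without a common divisor, we determine the worst-case threshold up to a factor $O(k^2)$ and an additive term equal to the largest period. Finally, for large $M$, we show that every pattern of feasible and infeasible periods in $[M,6M/5]$ occurs for suitable multivariate data.

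## I. Introduction

Stationary *reciprocal processes* of order $n$ on $\mathbb Z_N$ are acausal autoregressive models for signals that live on a finite interval. Carli, Ferrante, Pavon and Picci [1] showed that a full rank process of this kind with prescribed covariance lags $\Sigma_0,\dots,\Sigma_n$ exists exactly when these lags have a positive definite block-circulant extension with $N$ blocks. The model is then found by maximizing entropy. Feasibility of the extension depends on the period $N$.

If the Toeplitz matrix of the data is positive definite, all large periods are feasible [1, Theorem 5.1]; see also [4]. For scalar data, sufficient sizes involving the smallest eigenvalue of this matrix were given by Dembo, Mallows and Shepp [5] and by Newsam and Dietrich [6]. For scalar data with one lag, the feasible periods are listed in [2, Proposition 3.1], building on [3]. Lindquist and Picci [7] describe the feasible data of a fixed period as a dual cone, which grows when the period is doubled; see [8] for the multivariate theory. For general data, we know of no relation in the literature between different periods other than passage to a multiple.

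We ask what such relations there are. *If the same data can be modeled on circles of lengths $a$ and $b$, on which other circles can they be modeled?*

In Section II we show that $a+b$ is one of them. This brings in the coin problem of Frobenius and Sylvester [15], whose answer for two coins has order $ab$. In Section III we state the main result: for covariance data the correct order is $\sqrt{ab(a+b)}$. For periods of comparable size, the exponent thus drops from $2$ to $3/2$. The lower bound is proved there, and the upper bound, which is the main difficulty, in Sections IV and V. In contrast with [1], [5], [6], it involves only the known periods and no other information about the data. In Section VI we show that feasibility can be prescribed freely on a long interval of periods. In Section VII we compare our threshold with the Frobenius number for any number of coins.

## II. The set of feasible periods

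By *data* we mean real $m\times m$ matrices $\Sigma_0,\dots,\Sigma_n$, with $n\ge1$, such that $\mathbf T_n=[\Sigma_{i-j}]_{i,j=0}^n$ is positive definite, where $\Sigma_{-l}=\Sigma_l^\top$.

**Definition 2.1.** An integer $N>2n$ is a *feasible period* if $\mathbf T_n$ is the upper left corner of a symmetric positive definite block-circulant matrix with $N$ blocks. The set of feasible periods is denoted by $\mathcal P$.

### Notations

Let $\mathbb T$ be the unit circle, $\mathbb T_N$ the set of $N$-th roots of unity, and $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Let $d$ be arc distance divided by $2\pi$, so that
$$4d(x,y)\le|x-y|\le2\pi d(x,y).$$
The letters $C,C_1$ denote positive absolute constants. The value of $C$ may change from line to line.

Let $\mathcal K$ be the space of polynomials $q(z)=\sum_{i=0}^nq_iz^i$ with $q_i\in\mathbb C^m$, and let $\mathcal E$ be the subspace of those of degree less than $n$. A *Toeplitz form* is a Hermitian form $\Gamma(q)=\sum_{i,j} q_i^*S_{i-j}q_j$ on $\mathcal K$, with possibly complex blocks $S_l$. White noise has the form $\Gamma_I(q)=\sum_i|q_i|^2$.

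A measure $\mu$ on $\mathbb T$ with positive semidefinite matrix values *represents* $\Gamma$ if $\Gamma(q)=\int q^*\,d\mu\,q$. By the matrix trigonometric moment theorem [10], every positive semidefinite Toeplitz form has a representing measure, and by Carathéodory's theorem it has one of finite support. We write $\mathcal C_N$ for the convex cone of forms represented by measures on $\mathbb T_N$. It is closed, since $S_0$ bounds the masses.

**Lemma 2.1.** *Let $\Gamma$ be the form of the data and let $N>2n$. The following are equivalent:*

1. *$N\in\mathcal P$.*
2. *$\Gamma$ is represented by a measure on $\mathbb T_N$ with a positive definite mass at every point.*
3. *$\Gamma-\varepsilon\Gamma_I\in\mathcal C_N$ for some $\varepsilon>0$, and hence for all small $\varepsilon>0$.*

*Proof.* The block-circulant matrix with lags $\sum_{\zeta\in\mathbb T_N}\zeta^{-l}\mu(\zeta)$ is unitarily similar to $\operatorname{diag}(N\mu(\zeta))$. So (2) says that a Hermitian positive definite extension exists. Its real part is an extension as in (1). The equivalence of (2) and (3) holds because $\Gamma_I$ is represented by the constant masses $I/N$. ∎

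**Theorem 2.1.** *If $a,b\in\mathcal P$, then $a+b\in\mathcal P$.*

*Proof.* We glue along a common block, a standard device in matrix completion [9]. For small $\varepsilon$, the lags of $\Gamma-\varepsilon\Gamma_I$ belong to a stationary process $\mathbf y$ of period $a$, and also to a stationary process $\mathbf y'$ of period $b$. The first $n$ values of the two processes have the same covariance matrix. We may therefore realize both in one Hilbert space with $\mathbf y(t)=\mathbf y'(t)$ for $1\le t\le n$.

Let $\mathbf w$ be the periodic repetition of
$$\mathbf y(1),\dots,\mathbf y(a),\ \mathbf y'(1),\dots,\mathbf y'(b).$$
Then $\mathbf w(t)=\mathbf y(t)$ for $1\le t\le a+n$, and $\mathbf w(a+t)=\mathbf y'(t)$ for $1\le t\le b+n$. Hence $\mathbb E\,\mathbf w(t+l)\mathbf w(t)^\top$ is the prescribed lag for all $t$ and $0\le l\le n$. Averaging the covariance matrix of one period of $\mathbf w$ over cyclic shifts gives $\Gamma-\varepsilon\Gamma_I\in\mathcal C_{a+b}$. ∎

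Since all large periods are feasible, $\mathcal P\cup\{0\}$ is a *numerical semigroup*.

## III. A coin problem for covariance data

Let $A=\{a_1<\dots<a_k\}$ be a set of integers with $a_1\ge3$ and greatest common divisor $1$.

**Problem 3.1.** Find the least integer $\bar N(A)$ such that, for all $m,n$ and all data with $A\subset\mathcal P$, every $N\ge\bar N(A)$ is feasible.

By Theorem 2.1 this number is finite. It is governed by the quantities
$$
\gamma=\min_{p\in\mathbb Z^k\setminus\mathbb Z(a_1,\dots,a_k)}\ \max_{i,j}\frac{|p_i/a_i-p_j/a_j|}{a_i+a_j},\qquad L=\gamma^{-1/2}. \tag{1}
$$
The minimum is taken over a discrete set of values. It is positive, because the fractions $p_i/a_i$ can all be equal only if their common value is an integer. Taking $p=(0,\dots,0,1)$ gives
$$
\gamma\le\frac1{a_k(a_1+a_k)},\qquad L>a_k. \tag{2}
$$

**Theorem 3.1.** *For every such set $A$,*
$$0.3\,L-a_k\ \le\ \bar N(A)\ \le\ Ck^2L .$$
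*For coprime $3\le a<b$,*
$$0.3\sqrt{ab(a+b)}-a\ \le\ \bar N(\{a,b\})\ \le\ C\sqrt{ab(a+b)} .$$
*The lower bounds remain valid if only data with $m=2$ and $n=1$ are allowed.*

Some additive term in $a_k$ is necessary. Adjoining a very large redundant period to $A$ makes $L$ large but leaves $\bar N(A)$ unchanged.

*Proof of the lower bounds.* Let $\Sigma_0=I_2$, and let $\Sigma_1$ be $\rho$ times the rotation by $2\pi\theta$, with $0<\rho<1$. Diagonalizing the rotation and using Lemma 2.1, we see that $N\ge3$ is feasible exactly when $\rho e(\theta)$ is interior to the regular polygon with vertices $\mathbb T_N$. If $t$ is the fractional part of $N\theta$, this condition is $\rho\cos(\pi(2t-1)/N)<\cos(\pi/N)$, or
$$
\frac{1-\rho}{1+\rho}>\tan\frac{\pi t}N\,\tan\frac{\pi(1-t)}N . \tag{3}
$$
The two angles are at most $\pi/6$ and $\pi/3$ in some order, and $\tan u/u$ is increasing. So the right side lies between $\pi^2t(1-t)/N^2$ and $18\,t(1-t)/N^2$.

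Let $p$ attain the minimum in (1). The intervals $|\theta-p_i/a_i|\le a_i\gamma$ meet pairwise, so they have a common point $\theta$. Choose $\rho$ with $(1-\rho)/(1+\rho)=19\gamma$, which is possible since $\gamma\le1/28$ by (2).

For $N=a_i$ we have $t(1-t)\le a_i^2\gamma$, so $A\subset\mathcal P$. On the other hand, $N$ is infeasible whenever $N\le0.3L$ and $t\in[\frac14,\frac34]$, because $3\pi^2/16>19\cdot0.09$.

Suppose first that $p_1/a_1\notin\mathbb Z$. The distance from $\theta$ to $\mathbb Z$ is then at least $1/a_1-a_1\gamma\ge1/(2a_1)$. The sequence $N\theta \bmod 1$ thus moves in equal steps of length between $1/(2a_1)$ and $1/2$, and among any $a_1+1$ consecutive terms one lies in $[\frac14,\frac34]$. Hence $\bar N(A)\ge0.3L-a_1$.

If $p_1/a_1\in\mathbb Z$, some $p_j/a_j$ differs from it by at least $1/a_k$. Then $L\le\sqrt2\,a_k$ and the general bound is trivial.

For $A=\{a,b\}$, a minimizer has $|bp_1-ap_2|=1$. So $L^2=ab(a+b)$ and the first case applies. ∎

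**Example 3.1.** Take $\theta=2/201$ and $(1-\rho)/(1+\rho)=5\cdot10^{-6}$. By (3), these data have reciprocal models of periods $100$ and $101$, but none of period $653$.

## IV. Moving a spectrum onto the discrete circle

To prove the upper bound we must construct measures on $\mathbb T_N$. The idea is to split each atom of a representing measure between the two adjacent roots of unity, so that the first order error cancels. A matrix mass must also be transformed as it moves. We do this with left inverses of multiplication by $z-c$. Their Neumann series are familiar from Krein's theory of points of regular type of an isometry.

**Proposition 4.1.** *Let $\Gamma$ be a positive definite Toeplitz form, and put $\|q\|^2=\Gamma(q)$. Suppose that finitely many points $c_i\in\mathbb T$, radii $r_i>0$ and linear maps $R_i:\mathcal K\to\mathcal E$ satisfy the following conditions:*

1. *$R_i\big((z-c_i)u\big)=u$ for all $u\in\mathcal E$.*
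2. *The discs $|x-c_i|\le r_i$ cover $\mathbb T$, and $r_i\|R_i\|\le\frac14$.*
3. *$\sum_i\|R_iq\|^2\le B^2\|q\|^2$ for all $q\in\mathcal K$.*

*Then $\Gamma\in\mathcal C_N$ for every $N\ge57B$.*

*Proof.* Put $h=2\pi/N$ and $s=hB\le\frac19$. Since $\|(z-c_i)u\|\le2\|u\|$, we have $B\ge\|R_i\|\ge\frac12$. We first prove an approximation statement:

$(\ast)$ For every Toeplitz form $\Gamma'$ with $0\le\Gamma'\le\Gamma$, there is $\tilde\Gamma\in\mathcal C_N$ such that $|\tilde\Gamma(q)-\Gamma'(q)|\le\frac14\|q\|^2$ for all $q$.

Let $\mu$ be a finitely supported measure representing $\Gamma'$. Assign to each atom $x$ an index $i$ with $|x-c_i|\le r_i$. For $|\zeta-x|\le h$ we have $|\zeta-c_i|\,\|R_i\|\le\frac12$, so we may define
$$R_i(\zeta)=\sum_{l\ge0}(\zeta-c_i)^lR_i^{l+1}.$$
From $R_i((z-\zeta)u)=(I-(\zeta-c_i)R_i)u$ we get $R_i(\zeta)((z-\zeta)u)=u$. Consequently the vector
$$f(x,\zeta)=q(x)+(\zeta-x)\,[R_i(\zeta)q](x),$$
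which is linear in $q$, vanishes whenever $q(\zeta)=0$. It therefore equals $V_{x,\zeta}\,q(\zeta)$ for a matrix $V_{x,\zeta}$ independent of $q$.

Given $x$, choose $\zeta$ at random from the two adjacent points of $\mathbb T_N$, so that $\arg(\zeta/x)$ has mean zero. Then $|\zeta-x|\le h$ and $|\mathbb E(\zeta-x)|\le h^2/2$. For vector functions $g(x,\zeta)$ consider the seminorm
$$|g|_\mu^2=\sum_x\mathbb E\,[\,g(x,\zeta)^*\mu(x)g(x,\zeta)\,].$$
Since $f=V_{x,\zeta}\,q(\zeta)$, the form $\tilde\Gamma(q)=|f|_\mu^2$ belongs to $\mathcal C_N$. A polynomial $v\in\mathcal K$, regarded as a function of $x$, satisfies $|v|_\mu^2=\Gamma'(v)\le\|v\|^2$.

The identity $R_i(\zeta)-R_i(x)=(\zeta-x)R_i(x)R_i(\zeta)$ gives
$$f=q(x)+(\zeta-x)g_1+(\zeta-x)^2g_2,$$
where $g_1=[R_i(x)q](x)$ and $g_2=[R_i(x)R_i(\zeta)q](x)$. Restrict these two functions to the atoms of index $i$ and expand the series. Each term is a polynomial in $\mathcal K$ times a bounded scalar function. By the triangle inequality, the restrictions have seminorms at most
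$$\sum_lr_i^l\|R_i^{l+1}q\|\le2\|R_iq\|,\qquad
\sum_{l,l'}r_i^l(r_i+h)^{l'}\|R_i^{l+l'+2}q\|\le3B\|R_iq\|,$$
respectively. Summing squares over $i$ gives $|g_1|_\mu\le2B\|q\|$ and $|g_2|_\mu\le3B^2\|q\|$.

Thus $|f-q|_\mu\le3s\|q\|$. Since $g_1$ does not depend on $\zeta$, we also have
$$|\langle q,f-q\rangle_\mu|\le(h^2B+3s^2)\|q\|^2\le5s^2\|q\|^2 .$$
Hence $|\tilde\Gamma(q)-\Gamma'(q)|\le19s^2\|q\|^2$, which proves $(\ast)$.

We now remove the error by iteration, starting from $\Gamma^{(0)}=\Gamma$. Given a Toeplitz form with $\frac12\Gamma\le\Gamma^{(l)}\le\frac32\Gamma$, apply $(\ast)$ to $\Gamma^{(l)}-\frac12\Gamma$ to obtain $\tilde\Gamma_l\in\mathcal C_N$. The Toeplitz form $\Gamma^{(l+1)}=2(\Gamma^{(l)}-\tilde\Gamma_l)$ again lies between $\frac12\Gamma$ and $\frac32\Gamma$. It follows that $\Gamma=\sum_{l\ge0}2^{-l}\tilde\Gamma_l$, which belongs to the closed cone $\mathcal C_N$. ∎

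## V. Construction of the left inverses

We shall verify the hypotheses of Proposition 4.1 with $B=Ck^2L$. This requires three auxiliary results. Define
$$
G(x)=\max_{a\in A}\frac{d(x,\mathbb T_a)}a,\qquad
\delta_0(c)^2=\min_{x\in\mathbb T}\big[d(c,x)^2+G(x)\big],\qquad
\ell(t)=\frac{t^2}{1+a_1t}.
$$
Note that $\delta_0(c)^2\le G(c)\le1/(2a_1^2)$. The function $\ell$ is convex and increasing on $[0,\infty)$, and $\ell(\lambda t)\le\lambda^2\ell(t)$ for $\lambda\ge1$. In particular, $\ell(t+t')\le2\ell(t)+2\ell(t')$.

The first lemma bounds from below the spread of measures that lie on different grids but have the same mean.

**Lemma 5.1.** *For $a\in A$, let $\nu_a$ be a probability measure on $\mathbb T_a$, and suppose that these measures have the same mean. Then, for every $c\in\mathbb T$,*
$$\delta_0(c)^2\le C\max_{a\in A}\int\ell(d(\zeta,c))\,d\nu_a(\zeta).$$

*Proof.* Call the maximum $Q$, and write the mean as $\rho x$ with $\rho\ge0$ and $x\in\mathbb T$. As $x$ is a point of $\mathbb T$ nearest to the mean, $|x-c|\le2|\rho x-c|$. Hence $d(x,c)\le\pi\int d(\zeta,c)\,d\nu_a$. By Jensen's inequality and the properties of $\ell$,
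$$
\ell(d(x,c))\le\pi^2Q,\qquad\int\ell(d(\zeta,x))\,d\nu_a\le CQ. \tag{4}
$$

Fix $a$, put $d_a=d(x,\mathbb T_a)$, and write $\zeta=x\,e(t)$ with $|t|\le\frac12$. Then $\int\sin2\pi t\,d\nu_a=0$. Let $w$ be the mass of one node nearest to $x$, and let $J$ be the integral of $|t|$ over the other nodes. Those nodes have $|t|\ge1/(2a)$, and hence $\ell(|t|)\ge|t|/(3a)$.

If $w\le\frac12$, then $J\ge1/(4a)\ge d_a/2$. If $w>\frac12$, then $2\pi J\ge w\sin2\pi d_a\ge2d_a$. In both cases
$$\int\ell(|t|)\,d\nu_a\ge\frac{d_a}{3\pi a}.$$
By (4), $G(x)\le CQ$.

If $d(x,c)\le1/a_1$, then (4) also gives $d(x,c)^2\le2\pi^2Q$, and the claim follows. Otherwise $\pi^2Q\ge\ell(1/a_1)=1/(2a_1^2)\ge\delta_0(c)^2$. ∎

Next we locate the points where $\delta_0$ is small. Put
$$s_l=\frac{2^l}{4L},\qquad\delta=\max(\delta_0,s_0),\qquad X_l=\{c\in\mathbb T:\ s_l\le\delta(c)<2s_l\}\quad(l\ge0).$$
The sets $X_l$ partition $\mathbb T$, and $X_l$ is empty unless $s_l\le1/a_1$.

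**Lemma 5.2.**

1. *If $\delta_0(c)<s_0$, then $d(c,1)<1/(2a_k)$.*
2. *There is a set $Y_l\subset\mathbb T_{a_1}$ with at most $4^{kl}$ points such that every point of $X_l$ is within distance $4s_l$ of $Y_l$.*

*Proof.* By (1), for all $\theta\in\mathbb R$ and $p\in\mathbb Z^k$,
$$
|\theta-p_i/a_i|<a_i\gamma\ \text{ for all } i\quad\Longrightarrow\quad p_1/a_1\in\mathbb Z. \tag{5}
$$

For the first assertion, take $x$ with $d(c,x)<s_0$ and $G(x)<s_0^2=\gamma/16$. Applying (5) to the nearest fractions gives $d(x,1)\le a_1\gamma/16$. By (2), $d(c,1)<5/(16L)<1/(2a_k)$.

For the second, each $c\in X_l$ has a point $x=e(\theta)$ with $d(c,x)<2s_l$ and $G(x)<4s_l^2$. Let $p_i/a_i$ be the fractions nearest to $\theta$, and put $y=e(p_1/a_1)$. Then $d(x,y)^2\le d(x,y)/a_1\le G(x)$, so $d(c,y)<4s_l$.

Let $Y_l$ be the set of points $y$ obtained in this way, and keep one pair $(\theta,p)$ for each. The vector with entries $(\theta-p_i/a_i)/a_i$ lies in a cube of side $8s_l^2=4^l\gamma/2$. Divide this cube into $4^{kl}$ cubes of side $\gamma/2$. If two pairs fall in the same small cube, (5) applied to their difference shows that they give the same $y$. ∎

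The point $1$ belongs to every grid and $\delta_0(1)=0$, so Lemma 5.1 says nothing there. We therefore remove mass from this point. The remaining form may no longer be feasible for the periods in $A$, but it is comparable to one that is.

**Lemma 5.3.** *For each $a\in A$, let $\mu_a$ be a measure on $\mathbb T_a$ representing the positive definite form $\Gamma$. Let $\mu_a'$ be $\mu_a$ with its atom at $1$ deleted, and let $\Gamma_0$ be the form represented by $\frac1k\sum_a\mu_a'$. Then there are measures $\hat\mu_a\ge\mu_a'$ on $\mathbb T_a$ that all represent one form $\Gamma_1$, and*
$$\Gamma_0\le\Gamma_1\le k\Gamma_0 .$$

*Proof.* Define the matrix $\Pi$ by $v^*\Pi v=\min\{\Gamma(q):q(1)=v\}$. This is a shorted operator in the sense of [11]. Clearly $\mu_a(1)\le\Pi$ for all $a$, so both of the forms
$$\Gamma_\flat(q)=\Gamma(q)-q(1)^*\Pi q(1),\qquad Z(q)=\sum_{a\in A}q(1)^*\big(\Pi-\mu_a(1)\big)q(1)$$
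are nonnegative. We have $\Gamma_0=\Gamma_\flat+Z/k$. Put $\Gamma_1=\Gamma_\flat+Z$. For each $a$, this form is represented by $\mu_a'$ together with the mass $\sum_{b\in A\setminus\{a\}}(\Pi-\mu_b(1))$ at the point $1$. ∎

**Proof of the upper bounds in Theorem 3.1.** Let $A\subset\mathcal P$, and let $\Gamma$ be the form of the data minus $\varepsilon\Gamma_I$. Choose $\varepsilon>0$ so small that, for each $a\in A$, $\Gamma$ is still represented by a measure $\mu_a$ with positive definite masses at all points of $\mathbb T_a$.

Apply Lemma 5.3. The form $\Gamma_0$ is positive definite, since $\mu_a'$ has $a-1\ge n+1$ such masses. Put $\|q\|^2=\Gamma_0(q)$ and $\hat\mu=\sum_a\hat\mu_a$, so that
$$
\int q^*\,d\hat\mu\,q=k\Gamma_1(q)\le k^2\|q\|^2. \tag{6}
$$

*Step 1: the left inverses.* For $c\in\mathbb T$, consider the positive definite form
$$W_c(q)=\frac1{\delta(c)^2}\int\frac{q^*\,d\hat\mu\,q}{1+a_1d(\zeta,c)} .$$
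We claim that, for $u\in\mathcal E$,
$$
\|u\|^2\le\frac C{\delta(c)^2}\int\ell(d(\zeta,c))\,u^*\,d\hat\mu\,u\le C\,W_c\big((z-c)u\big). \tag{7}
$$
The second inequality holds because $d(\zeta,c)\le|\zeta-c|$. For the first, let $u\ne0$ and distinguish two cases.

Suppose $\delta(c)=\delta_0(c)$. The probability measures $u^*\,d\hat\mu_a\,u/\Gamma_1(u)$ have a common mean, since this mean is determined by the $\Gamma_1$-inner product of $u$ and $zu$. Lemma 5.1 and $\Gamma_0\le\Gamma_1$ give the inequality.

Otherwise $\delta_0(c)<s_0=\delta(c)$. By Lemma 5.2, every atom $\zeta$ of every $\mu_a'$ has $d(\zeta,c)\ge1/(2a_k)$. There $\ell(d(\zeta,c))\ge1/(6a_k^2)\ge s_0^2$, and the inequality follows from $\hat\mu_a\ge\mu_a'$.

Define $R_cq\in\mathcal E$ by letting $(z-c)R_cq$ be the $W_c$-orthogonal projection of $q$ onto $(z-c)\mathcal E$. Then $R_c((z-c)u)=u$. By (7) and (6),
$$
\|R_cq\|^2\le C\,W_c(q),\qquad\|R_c\|\le C_1k/\delta(c). \tag{8}
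$$

*Step 2: the covering.* For each $l$ and each $y\in Y_l$, consider the part of $X_l$ within distance $4s_l$ of $y$. Cover it by at most $Ck$ discs of radius $s_l/(4C_1k)$ with centers in that part. Let $c_i$ run through all these centers and put $R_i=R_{c_i}$. The first two conditions of Proposition 4.1 hold.

*Step 3: the square sum.* A center $c_i$ attached to $y$ has $d(c_i,y)\le4/a_1$. Therefore, for every $\zeta\in\mathbb T$,
$$
\sum_i\frac{\delta(c_i)^{-2}}{1+a_1d(\zeta,c_i)}
\le Ck\sum_ls_l^{-2}\sum_{y\in Y_l}\frac1{1+a_1d(\zeta,y)} .
$$
For each integer $j\ge0$, at most two points of $\mathbb T_{a_1}$ satisfy $j\le a_1d(\zeta,y)<j+1$. Since $|Y_l|\le4^{kl}$, the inner sum is at most $2(1+kl\log4)$. The whole expression is thus at most
$$Ck^2L^2\sum_{l\ge0}(l+1)4^{-l}\le Ck^2L^2 .$$
Together with (8) and (6), this gives $\sum_i\|R_iq\|^2\le Ck^4L^2\|q\|^2$.

By Proposition 4.1, $\Gamma_0\in\mathcal C_N$ for all $N\ge Ck^2L$. The form $\Gamma-\Gamma_0$ is represented by a mass at $1\in\mathbb T_N$, so $\Gamma\in\mathcal C_N$ as well. Taking $C\ge1$, we have $N\ge L>a_k>2n$, and Lemma 2.1 shows that $N$ is feasible. ∎

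## VI. Prescribing the infeasible periods

By Theorem 2.1, feasibility of all periods in $[M,2M)$ implies feasibility of all larger ones. The next result shows that the factor $2$ cannot be lowered below $6/5$. In fact, no relation holds among the periods in $[M,6M/5]$.

**Theorem 6.1.** *For every sufficiently large integer $M$ there is a bandwidth $n\le C\log M$ with the following property. For every set $X$ of integers in $[M,6M/5]$, there are data of bandwidth $n$ and block size $\max(1,|X|)$ whose infeasible periods $N\ge M$ are exactly the elements of $X$.*

*Proof.* White noise settles the case $X=\emptyset$. Block-diagonal data are feasible exactly when each diagonal component is. So it suffices to treat $X=\{g\}$ with scalar data, with $n$ depending only on $M$. All terms $o(1)$ below refer to $M\to\infty$ and are uniform in $g$ and in $N\ge M$.

*Step 1: choice of frequencies.* Let $\varphi(t)=\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part. Let $\theta$ be uniformly distributed on the points $(j+\frac12)/g$, $0\le j<g$.

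If $0<|N-g|\le g/6$, then $N\theta \bmod 1$ is uniform on $D$ equally spaced points, where $D=g/\gcd(N,g)\ge6$. The multiplication formula for the second Bernoulli polynomial reads
$$\frac1D\sum_{j=0}^{D-1}\varphi\Big(t+\frac jD\Big)=\frac16+\frac{\varphi(Dt)-1/6}{D^2}.$$
It gives $\mathbb E\,\varphi(N\theta)\le\frac16+\frac1{432}<0.169$.

Take $r=\lceil C\log M\rceil$ independent copies $\theta_i$. If $C$ is large, Hoeffding's inequality shows that, with probability $1-o(1)$, we have $\frac1r\sum_i\varphi(N\theta_i)\le0.17$ for all these $N$. With probability $1-o(1)$, the numbers $2\theta_i$ and $\theta_i\pm\theta_j$, $i\neq j$, are also at distance at least $r^{-3}$ from $\mathbb Z$.

Fix such a choice. Since $\varphi$ is even, we may assume $0<\theta_i<\frac12$. The function
$$\psi(N)=\frac{g^2}{rN^2}\sum_{i=1}^r\varphi(N\theta_i)$$
then satisfies
$$
\psi(g)=0.25,\qquad\psi(N)\le0.245\quad\text{for } N\ge M,\ N\ne g. \tag{9}
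$$
Here we used $N\ge5g/6$, and the trivial bound $\varphi\le\frac14$ when $N>7g/6$.

*Step 2: the data.* Put $x_i=\cos2\pi\theta_i$, $v_i=2\pi\sin2\pi\theta_i$ and $P(x)=\prod_i(x-x_i)$. On real polynomials of degree at most $n=2r$, define
$$\mathcal L(F)=0.247\,\frac{F(1)}{P(1)^2}+\frac{g^2}r\sum_{i=1}^r\frac{F(x_i)}{v_i^2P'(x_i)^2}.$$
Let $\Gamma$ be the scalar Toeplitz form whose lags are the values of $\mathcal L$ on the Chebyshev polynomials. Then $\Gamma\in\mathcal C_N$ exactly when $\mathcal L$ is a nonnegative combination of evaluations at the *nodes* $\cos(2\pi j/N)$.

We show that, for $N\ge M$, this holds if and only if $N\ne g$. Since $\mathcal C_g$ is closed, $\Gamma+\varepsilon\Gamma_I$ then gives the required data for small $\varepsilon>0$.

*Step 3: test polynomials.* Let $\alpha_i$ be a node nearest to $x_i$, and let $\beta_i$ be either of its two neighbors. As in the classical discrete moment problem [12], we use the polynomial
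$$F(x)=\prod_{i=1}^r(x-\alpha_i)(x-\beta_i),$$
which is nonnegative at all nodes.

The numbers $r$, $v_i$, $1-x_i$ and $|x_i-x_j|$ are bounded above and below by fixed powers of $\log M$. The node spacing near $x_i$ is $(1+o(1))v_i/N$. Hence
$$F(1)=(1+o(1))P(1)^2,\qquad F(x_i)=(1+o(1))(x_i-\alpha_i)(x_i-\beta_i)P'(x_i)^2 .$$
If $x_i$ lies between $\alpha_i$ and $\beta_i$, then
$$(x_i-\alpha_i)(x_i-\beta_i)=-(1+o(1))\,v_i^2\varphi(N\theta_i)/N^2 .$$
Otherwise this product is nonnegative. Thus $\mathcal L(F)\ge0.247-\psi(N)-o(1)$, with equality up to $o(1)$ when each pair encloses $x_i$.

For $N=g$, the enclosing choice gives $\mathcal L(F)<0$ by (9), so $\Gamma\notin\mathcal C_g$. For $N\ne g$, all $2^r$ choices give $\mathcal L(F)>0$.

*Step 4: a nonnegative quadrature for $N\neq g$.* Choose the $\beta_i$ so as to minimize $\mathcal L(F)/F(1)$. Lagrange interpolation expresses $\mathcal L$ through evaluations at the $2r+1$ distinct nodes $1,\alpha_i,\beta_i$. We check that all weights are nonnegative.

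The weight at $1$ is $\mathcal L(F)/F(1)>0$.

The weight at $\beta_j$ is $\mathcal L(H_j)/H_j(\beta_j)$, where $Q_j=F/(x-\beta_j)$ and $H_j=(1-x)Q_j$. Neither polynomial depends on $\beta_j$. Moreover $Q_j(1)>0$ and
$$\frac{\mathcal L(F)}{F(1)}=\frac1{Q_j(1)}\Big[\mathcal L(Q_j)-\frac{\mathcal L(H_j)}{1-\beta_j}\Big].$$
Minimality therefore forces $(\beta_j-\alpha_j)\mathcal L(H_j)\ge0$. Since $H_j(\beta_j)$ has the sign of $\beta_j-\alpha_j$, the weight is nonnegative.

The weight at $\alpha_j$ is $\mathcal L(K_j)/K_j(\alpha_j)$, where $K_j=(1-x)F/(x-\alpha_j)$. In $\mathcal L(K_j)$, the term at $1$ vanishes, and the term at $x_j$ is
$$(1+o(1))\,\frac{g^2(1-x_j)(x_j-\beta_j)}{rv_j^2}.$$
Because $\alpha_j$ is a nearest node, this term has the sign of $\alpha_j-\beta_j$ and modulus at least $g^2N^{-1}(\log M)^{-C}$. The remaining terms total at most $g^2N^{-2}(\log M)^C$ in modulus. Since $K_j(\alpha_j)$ also has the sign of $\alpha_j-\beta_j$, the weight is positive. ∎

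## VII. Comparison with the Frobenius problem

By Sylvester's formula, the largest integer missing from the semigroup generated by coprime $a<b$ is $ab-a-b$. This exceeds $C\sqrt{ab(a+b)}$ as soon as $a$ is larger than an absolute constant. Theorem 3.1 therefore has the following consequence.

**Corollary 7.1.** *There is an absolute constant $a_0$ such that, for coprime $b>a\ge a_0$, the numerical semigroup generated by $a$ and $b$ is not equal to $\mathcal P\cup\{0\}$ for any data.*

For general $A$, let $\operatorname{Fr}(A)$ be the largest integer that is not a nonnegative integer combination of elements of $A$, and put $f(A)=\operatorname{Fr}(A)+a_1+\dots+a_k$.

**Corollary 7.2.** *For every set $A$ as in Section III,*
$$\frac{\sqrt{a_1f(A)}}{Ck}\ \le\ \bar N(A)+a_k\ \le\ Ck^2\sqrt{a_kf(A)} .$$

*Proof.* By Kannan's theorem [13], $f(A)$ is the covering radius of the simplex $\{x\in\mathbb R^k:x\ge0,\ \sum a_ix_i=1\}$ with respect to the lattice $\{x\in\mathbb Z^k:\sum a_ix_i=0\}$. The lattice width of this simplex is
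$$\eta=\min_p\max_{i,j}|p_i/a_i-p_j/a_j|,$$
with $p$ as in (1). The flatness theorem [14] states that the product of the covering radius and the lattice width of a convex body of dimension $k-1$ lies between $1$ and $Ck^2$. From (1) we have $2a_1/\eta\le L^2\le2a_k/\eta$. Now apply Theorem 3.1 and (2). ∎

Thus, for a fixed number of periods of comparable size $a$, the quantity $\bar N(A)+a_k$ has the order of the geometric mean of $a$ and $f(A)$.

## VIII. Conclusions

The periods on which given covariance data admit a reciprocal model form, together with zero, a numerical semigroup. These semigroups can be arbitrary on an interval $[M,6M/5]$ with $M$ large, yet they are forced to fill up sooner than addition alone would require. For two coprime periods, the worst-case threshold has order $\sqrt{ab(a+b)}$, uniformly in the block size and the bandwidth.

We have not characterized the semigroups that occur, and we have not optimized the constants. We do not know whether the factor $k^2$ in Theorem 3.1 is needed.
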